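# A Short Convergence Proof for Push-Pull TD Tracking over Directed Communication Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit PP-DTD, the Push-Pull temporal difference (TD) algorithm of Yang, Zhao and Liu for multi-agent policy evaluation over directed networks. We give a short proof that it converges linearly to an $\mathcal O(\alpha)$ mean-square neighborhood of the TD fixed point with a constant step-size $\alpha$, and at rate $\mathcal O(T^{-1})$ with decaying step-sizes. The proof is a single induction that keeps the four errors of the algorithm below one prescribed sequence. Three of the four bounds follow from a lemma that uses neither independence nor mixing. The fourth takes one line for i.i.d. samples and one correction term for Markovian samples. The argument holds with or without projection, needs no burn-in, and allows any positive ratio of momentum parameter to step-size.

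## I. Introduction

In multi-agent reinforcement learning, agents with private rewards act in a common environment and must evaluate their joint policy by local communication. The usual tool is TD learning [2] with linear function approximation. For one agent, Tsitsiklis and Van Roy [3] prove its convergence, and Bhandari et al. [4] give finite-time rates. Over undirected networks, Doan et al. [5] analyze consensus-based TD(0), and Wang et al. [6] add gradient tracking. Over directed networks, Lin et al. [7] study a push-sum method.

Yang, Zhao and Liu [1] combine Push-Pull [8] with the variance-reduced estimator of Cutkosky and Orabona [9]. Their Theorems 1 and 2 state that the resulting algorithm, PP-DTD, attains the single-agent rates for i.i.d. and Markovian samples. Theirs is the only earlier analysis of PP-DTD that we know. It bounds each of four squared errors by a combination of all four, balances the sixteen coefficients in a Lyapunov function, and solves the resulting scalar recursion.

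We fix the desired bound in advance and check that one iteration preserves it. This gives two results.

- (*i*) For i.i.d. samples, one lemma and one orthogonality relation give both rates with explicit constants (Theorem 1). The key is to measure the consensus error in units of the step-size. Each iterate then moves by $\mathcal O(\alpha_t)$ times the target bound, so the estimates can be made one after another, with no coupled system to balance.
- (*ii*) For Markovian samples, the same induction works after a small correction of the estimation error (Theorem 2). The proof accounts for the projection and for the dependence between iterates and samples, which the proof in [1] does not.

The tools have precedents. Pu and Nedić [10] use simultaneous induction on the errors of stochastic gradient tracking. The small-gain analysis of Nedić et al. [11] compares all errors with one sequence. Mitra [12] uses induction to remove the projection from single-agent TD. Our network constant is a variant of those of Liang et al. [13], and our treatment of the projection is in the spirit of Nedić et al. [14]. The Markovian correction adapts the perturbed test function and Poisson equation methods [15], [16].

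Section II recalls the algorithm and Section III proves the theorems. Section IV restates them for the Lyapunov function of [1] and explains which constants differ.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|B\|_\infty$ for the largest absolute row sum of $B$, and $\mathbf 1$ for the all-ones vector. For a random matrix $Z\in\mathbb R^{n\times d}$ with rows $z^i$, put
$$\|Z\|:=\max_i\big(\mathbb E|z^i|^2\big)^{1/2}.$$
Minkowski's inequality gives $\|BZ\|\le\|B\|_\infty\|Z\|$ for deterministic $B$. Conditional expectation does not increase this norm.

## II. Problem formulation and algorithm

There are $n$ agents, finite state and action spaces, and a discount factor $\gamma\in[0,1)$. The joint policy induces an irreducible, aperiodic transition matrix $P$ with stationary distribution $d_\pi$. On a transition $\xi=(s,\mathbf a,s')$, agent $i$ receives $r^i(\xi)\in[0,r_{\max}]$. The features $\phi(s)\in\mathbb R^d$ are the rows of a matrix $\Phi$ of full column rank. Let $\omega>0$ be the least eigenvalue of $\Phi^\top\mathrm{diag}(d_\pi)\Phi$.

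The semigradient of agent $i$ is
$$g^i(\theta;\xi)=A(\xi)\theta+r^i(\xi)\phi(s),\qquad A(\xi)=\phi(s)\big(\gamma\phi(s')-\phi(s)\big)^\top .$$
Let $g^i(\theta)$ and $A$ denote the stationary means. The projected Bellman equation is $\sum_i g^i(\theta^*)=0$, and it has a unique solution by Lemma 1(ii) below. For a matrix $\Theta$ with rows $\theta^i$, let $G(\Theta;\xi)$ and $G(\Theta)$ have rows $g^i(\theta^i;\xi)$ and $g^i(\theta^i)$.

**Algorithm 1 (PP-DTD [1]).** For $t=0,1,\dots$,
$$
\begin{aligned}
\Theta_{t+1}&=\Pi\big[W(\Theta_t+\alpha_tY_t)\big],\\
Q_{t+1}&=(1-\beta_t)\big(Q_t-G(\Theta_t;\xi_t)\big)+G(\Theta_{t+1};\xi_t),\\
Y_{t+1}&=M(Y_t+Q_{t+1}-Q_t).
\end{aligned}\tag{1}
$$

Here $\Pi$ projects each row onto a closed convex set $\mathcal X$ containing $\theta^*$. In [1], $\mathcal X$ is $\mathbb R^d$ for i.i.d. samples and a ball for Markovian samples. We allow any such set in both cases.

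Let $\mathcal F_t$ be the history before $\xi_t=(s_t,\mathbf a_t,s_t')$ is drawn, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Note that $\Theta_{t+1}$ is $\mathcal F_t$-measurable.

- In the *i.i.d. setting*, $\xi_t$ has the stationary law and is independent of $\mathcal F_t$.
- In the *Markovian setting*, $s_0$ is arbitrary, $s_{t+1}=s_t'$, and $s_t$ is $\mathcal F_t$-measurable.

The initial values are bounded and $\mathcal F_0$-measurable. We require that the rows of $\Theta_0$ lie in $\mathcal X$ and that $\mathbf 1^\top Y_0=\mathbf 1^\top Q_0$. The analysis in [1] also uses these two conditions.

## III. Convergence analysis

The first two assumptions are those of [1].

**Assumption 1.** $|\phi(s)|\le1$ for every state $s$.

**Assumption 2.** $W$ and $M^\top$ are nonnegative and row stochastic, with positive diagonals. Their graphs, which have an edge $j\to i$ when entry $(i,j)$ is positive, contain spanning trees with a common root.

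**Lemma 1.** *Under Assumptions 1 and 2:*

*(i) $W^k\to W^\infty=\mathbf 1u^\top/n$ and $M^k\to M^\infty=v\mathbf 1^\top/n$ geometrically, where $u/n$ and $v/n$ are probability vectors and $\kappa:=u^\top v/n>0$.*

*(ii) $\omega\le1$, and $|A(\xi)x|\le2|x|$ and $x^\top Ax\le-(1-\gamma)\omega|x|^2$ for all $x$.*

*Proof.* Both facts are standard [8], [3].

(i) If $r$ is a common root, column $r$ of $W^n$ is positive. Hence $W^n$ contracts $\max_i z_i-\min_i z_i$ by a fixed factor, which gives the convergence. Left multiplication by $W$ does not decrease the minimum of a column, so $u_r>0$. The same argument for $M^\top$ gives $v_r>0$.

(ii) The first two bounds follow from Assumption 1. With $h(s)=\phi(s)^\top x$, stationarity and Cauchy–Schwarz give
$$x^\top Ax=\gamma\,\mathbb E[h(s)h(s')]-\mathbb E[h(s)^2]\le-(1-\gamma)\,\mathbb E[h(s)^2]\le-(1-\gamma)\omega|x|^2.\qquad\blacksquare$$

**Definition 1.** For $B\in\{W,M\}$, define the seminorm
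$$\|Z\|_B:=\sum_{k\ge0}\|(B^k-B^\infty)Z\|.$$
Let $\Gamma\ge1$ bound $\sum_{k\ge0}\|B^k-B^\infty\|_\infty$ for both matrices, and let $\nu:=\sup_{k\ge0}\|M^k\|_\infty\in[1,n]$.

Replacing $Z$ by $BZ$ removes the first term of the series. Replacing $Z$ by $Z-B^\infty Z$ leaves the series unchanged. Therefore
$$\|Z-B^\infty Z\|\le\|Z\|_B\le\Gamma\|Z\|,\qquad \|BZ\|_B\le(1-1/\Gamma)\|Z\|_B.\tag{2}$$

Fix any $\hat c>0$ and set
$$\lambda=(1-\gamma)\omega\kappa,\qquad c=\min\{\lambda,\hat c\},\qquad \delta=\frac{\lambda}{20\nu},\qquad L=6\nu^2\Gamma^2 .$$
Since $\lambda\le\max_i v_i=\|M^\infty\|_\infty\le\nu$, we have $\delta\le1/20$.

Let $\Theta^*=\mathbf 1\theta^{*\top}$ and $N(\xi)=G(\Theta^*;\xi)-G(\Theta^*)$. Two numbers describe the samples.

- In the i.i.d. setting, $\sigma=\|N(\xi_0)\|$ and $\tau=0$.
- In the Markovian setting, $\sigma$ is the largest row norm of $N(\xi)$ over all $\xi$, and $\tau=\sum_{j\ge0}(j+1)\tau_j$, where $\tau_j=\|P^j-\mathbf 1d_\pi^\top\|_\infty$. The sum is finite because $\tau_j$ decays geometrically.

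**Assumption 3 (step-sizes).** $\beta_t=\hat c\alpha_t$, $\ (1-c\alpha_t)\alpha_t\le\alpha_{t+1}\le\alpha_t$, and
$$0<\alpha_0\le\bar\alpha:=\min\Big\{\frac1{\hat cL^2},\ \frac{\hat c\,\delta^2}{256(1+2\tau)^2(\hat c+3L)^2}\Big\}.$$

The bound $\alpha_t\le\bar\alpha$ amounts to the first two inequalities below, and they imply the third:
$$L\sqrt{\beta_t}\le1,\qquad \beta_t+3L\alpha_t\le\frac{\delta\sqrt{\beta_t}}{16(1+2\tau)},\qquad L^2\alpha_t\le\delta.\tag{3}$$

### A. Convergence analysis under i.i.d. setting

Everything before Theorem 1 holds in both settings. Let $\bar\Theta_t=W^\infty\Theta_t=\mathbf 1\bar\theta_t^\top$ and $\mathbf e_t=Q_t-G(\Theta_t)$. Because $G$ is affine, (1) gives
$$\mathbf e_{t+1}=(1-\beta_t)\mathbf e_t+\zeta_t,\qquad \zeta_t:=\beta_tN(\xi_t)+D_t\big(A(\xi_t)-A\big)^\top,\tag{4}$$
where $D_t:=\Theta_{t+1}-(1-\beta_t)\Theta_t-\beta_t\Theta^*$.

We collect the optimality gap and the consensus, tracking and estimation errors in
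$$V_t:=\max\Big\{\|\bar\Theta_t-\Theta^*\|,\ \frac{\|\Theta_t\|_W}{L\alpha_t},\ \frac{\|Y_t\|_M}{\delta},\ \frac{\|\mathbf e_t\|}{\delta}\Big\}^2 .$$
The target bound for $V_t$ is
$$\varepsilon_t^2:=\max\{\Lambda_tV_0,\ K\beta_t\},\qquad \Lambda_t:=\prod_{k<t}(1-c\alpha_k),\qquad K:=\frac{16(1+2\tau)^2\sigma^2}{\delta^2}.$$
The sequence $\varepsilon_t$ is nonincreasing. It decreases slowly: Assumption 3 and $c\alpha_t\le\beta_t\le1/(4\Gamma)$ give
$$\varepsilon_{t+1}^2\ge(1-c\alpha_t)\varepsilon_t^2,\qquad \alpha_{t+1}\varepsilon_{t+1}\ge\Big(1-\frac1{2\Gamma}\Big)\alpha_t\varepsilon_t.\tag{5}$$
Finally, put $\eta_t:=\beta_t\sigma+4(\beta_t+3L\alpha_t)\varepsilon_t$, which is also nonincreasing. By (3) and $K\beta_t\le\varepsilon_t^2$,
$$(1+2\tau)\eta_t\le\tfrac12\delta\sqrt{\beta_t}\,\varepsilon_t.\tag{6}$$

**Lemma 2.** *Let Assumptions 1–3 hold. Suppose that $\|\mathbf e_t\|\le2\delta\varepsilon_t$ and*
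$$\|\bar\Theta_t-\Theta^*\|\le\varepsilon_t,\qquad\|\Theta_t\|_W\le L\alpha_t\varepsilon_t,\qquad\|Y_t\|_M\le\delta\varepsilon_t.\tag{7}$$
*Then (7) holds at time $t+1$, and*
$$\|Y_t\|\le3\nu\varepsilon_t,\qquad\|\zeta_t\|\le\eta_t,\qquad\|Q_{t+1}-Q_t\|\le2\eta_t.\tag{8}$$

*Proof.* We drop the index $t$ from $\alpha,\beta,\varepsilon,\eta$ and write $x_t=\bar\theta_t-\theta^*$.

*Direction.* Since $M$ is column stochastic, $\mathbf 1^\top Y_t=\mathbf 1^\top Q_t$ for all $t$. Together with $\mathbf 1^\top G(\Theta^*)=0$, this gives
$$Y_t=v(Ax_t)^\top+R,\qquad R:=(Y_t-M^\infty Y_t)+M^\infty\big(\mathbf e_t+(\Theta_t-\bar\Theta_t)A^\top\big).\tag{9}$$
As $L\alpha\le\delta$, we have $\|R\|\le5\nu\delta\varepsilon=\lambda\varepsilon/4$. Hence $\|Y_t\|\le3\nu\varepsilon$.

*Consensus.* The projection is nonexpansive and fixes $W\Theta_t$, so $\|\Theta_{t+1}-W\Theta_t\|\le3\nu\alpha\varepsilon$. By (2) and (5),
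$$\|\Theta_{t+1}\|_W\le\Big(1-\frac1\Gamma\Big)L\alpha\varepsilon+3\nu\Gamma\alpha\varepsilon\le\Big(1-\frac1{2\Gamma}\Big)L\alpha\varepsilon\le L\alpha_{t+1}\varepsilon_{t+1}.$$

*Increments.* Both $\Theta_t$ and $W\Theta_t$ are within $L\alpha\varepsilon$ of $\bar\Theta_t$, so $\Theta_{t+1}$ is within $2L\alpha\varepsilon$ of it. Thus $\|\Theta_{t+1}-\Theta_t\|\le3L\alpha\varepsilon$, and
$$D_t=(\Theta_{t+1}-\bar\Theta_t)-(1-\beta)(\Theta_t-\bar\Theta_t)+\beta(\bar\Theta_t-\Theta^*)\tag{10}$$
has norm at most $(\beta+3L\alpha)\varepsilon$. The operator norm of $A(\xi)-A$ is at most $4$, so $\|\zeta_t\|\le\eta$. Moreover,
$$\|Q_{t+1}-Q_t\|=\|\zeta_t-\beta\mathbf e_t+(\Theta_{t+1}-\Theta_t)A^\top\|\le\eta+(2\delta\beta+6L\alpha)\varepsilon\le2\eta .$$

*Tracking.* By (2), (6), $\sqrt\beta\le1/(6\Gamma^2)$ and (5),
$$\|Y_{t+1}\|_M\le\Big(1-\frac1\Gamma\Big)\delta\varepsilon+2\Gamma\eta\le\Big(1-\frac1\Gamma+\Gamma\sqrt\beta\Big)\delta\varepsilon\le\delta\varepsilon_{t+1}.$$

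*Optimality gap.* Convexity of $|\cdot|^2$, nonexpansiveness of the projection and $u^\top W=u^\top$ give
$$|x_{t+1}|^2\le\sum_i\frac{u_i}{n}|\theta^i_{t+1}-\theta^*|^2\le\sum_j\frac{u_j}{n}\big|x_t+(\theta_t^j-\bar\theta_t+\alpha y_t^j)\big|^2 .$$
By (9), the vectors in parentheses have weighted mean $\alpha(\kappa Ax_t+R^\top u/n)$. Each has root mean square at most $2L\alpha\varepsilon$. Expanding the square and using Lemma 1(ii),
$$\mathbb E|x_{t+1}|^2\le(1-2\lambda\alpha)\mathbb E|x_t|^2+2\alpha\,\mathbb E\langle x_t,R^\top u/n\rangle+4L^2\alpha^2\varepsilon^2.\tag{11}$$
By (3), $2\lambda\alpha\le1$ and $4L^2\alpha\le\lambda/5$. The right side is therefore at most
$$(1-2\lambda\alpha+\lambda\alpha/2+\lambda\alpha/5)\,\varepsilon^2\le(1-c\alpha)\varepsilon^2\le\varepsilon_{t+1}^2.\qquad\blacksquare$$

Only the estimation error remains.

**Theorem 1.** *In the i.i.d. setting, Assumptions 1–3 imply $V_T\le\varepsilon_T^2$ for all $T\ge0$. In particular, under Assumptions 1 and 2, with $\beta_t=\hat c\alpha_t$ and $\alpha_0\le\bar\alpha$:*

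*(i) If $\alpha_t=c_0/(t+t_0)^{c_1}$ with $c_1\in(0,1]$, $t_0\ge1$ and $c_0\ge c_1/c$, then*
$$V_T\le\frac{\max\{V_0t_0^{c_1},\ K\hat c\,c_0\}}{(T+t_0)^{c_1}} .$$

*(ii) If $\alpha_t\equiv\alpha$, then*
$$V_T\le\max\{e^{-c\alpha T}V_0,\ K\hat c\,\alpha\}.$$

*Proof.* The bound holds at time $0$. If $V_t\le\varepsilon_t^2$, Lemma 2 gives (7) at time $t+1$. Since $\mathbb E_t\zeta_t=0$, relations (4), (6) and (8) give
$$\|\mathbf e_{t+1}\|^2\le(1-\beta_t)^2\|\mathbf e_t\|^2+\eta_t^2\le\big[(1-\beta_t)^2+\beta_t/4\big]\delta^2\varepsilon_t^2\le(1-\beta_t)\delta^2\varepsilon_t^2\le\delta^2\varepsilon_{t+1}^2 .$$
This completes the induction.

The step-sizes in (i) satisfy Assumption 3 because $\alpha_{t+1}/\alpha_t\ge1-c_1/(t+t_0)\ge1-c\alpha_t$. Now use $\Lambda_T\le\alpha_T/\alpha_0$ for (i) and $\Lambda_T\le e^{-c\alpha T}$ for (ii). ∎

For $c_1=1$, all four mean-square errors are $\mathcal O(T^{-1})$, and the mean-square consensus error is $\mathcal O(T^{-3})$.

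### B. Convergence analysis under Markovian setting

Now $\mathbb E_t\zeta_t$ need not vanish. We offset this bias by adding to $\mathbf e_t$ a forecast of the future noise.

If $h(\xi)$ has stationary mean zero, the Markov property gives
$$\mathbb E_t\,h(\xi_{t+j})=\sum_s\big(P^j(s_t,s)-d_\pi(s)\big)\,\mathbb E[h(\xi)\mid s].$$
Hence, for every $\mathcal F_t$-measurable $Z$,
$$\|\mathbb E_tN(\xi_{t+j})\|\le\tau_j\sigma,\qquad\big\|\mathbb E_t\big[Z(A(\xi_{t+j})-A)^\top\big]\big\|\le4\tau_j\|Z\|.\tag{12}$$

Consider the run of (1) in which $Q$ is frozen from time $t$ on:
$$\Theta_{t|t}=\Theta_t,\qquad\Theta_{k+1|t}=\Pi\big[W(\Theta_{k|t}+\alpha_kM^{k-t}Y_t)\big]\quad(k\ge t).$$
This run is $\mathcal F_t$-measurable, and $\Theta_{t+1|t}=\Theta_{t+1}$. Define $D_{k|t}$ and $\zeta_{k|t}$ like $D_k$ and $\zeta_k$ in (4), with $\Theta_{k|t},\Theta_{k+1|t}$ in place of $\Theta_k,\Theta_{k+1}$. The forecast is
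$$H_t:=\sum_{k\ge t}\mathbb E_t\,\zeta_{k|t}.$$
The series converges by (12), since the frozen run grows at most linearly in $k$.

**Lemma 3.** *Under the hypotheses of Lemma 2,*
$$\|H_t\|\le\tau\eta_t,\qquad\big\|\mathbb E_t[\zeta_t+H_{t+1}]-H_t\big\|\le3L\alpha_t\tau\eta_t .$$

*Proof.* The map $Z\mapsto\Pi[WZ]$ is nonexpansive and fixes $\bar\Theta_t$. Also $\|M^jY_t\|\le3\nu^2\varepsilon_t\le L\varepsilon_t/2$ by (8). Therefore
$$\|\Theta_{t+j|t}-\bar\Theta_t\|\le(1+j/2)L\alpha_t\varepsilon_t .$$
Splitting around $\bar\Theta_t$ as in (10) gives $\|D_{t+j|t}\|\le(j+1)(\beta_t+3L\alpha_t)\varepsilon_t$. By (12), $\|\mathbb E_t\zeta_{t+j|t}\|\le(j+1)\tau_j\eta_t$. Summing over $j$ proves the first bound.

The runs frozen at $t$ and at $t+1$ agree at time $t+1$. At each time $k\ge t+1$, their directions differ by $M^{k-t}(Q_{t+1}-Q_t)$, which has norm at most $2\nu\eta_t$. So at time $k=t+1+j$ the runs are within $2j\nu\alpha_t\eta_t$ of each other, and
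$$\|D_{k|t+1}-D_{k|t}\|\le4(j+1)\nu\alpha_t\eta_t .$$
Since $\zeta_{t|t}=\zeta_t$,
$$\mathbb E_t[\zeta_t+H_{t+1}]-H_t=\sum_{k>t}\mathbb E_t\,\mathbb E_{t+1}\big[(D_{k|t+1}-D_{k|t})(A(\xi_k)-A)^\top\big].$$
By (12) at time $t+1$, its norm is at most $16\nu\alpha_t\tau\eta_t\le3L\alpha_t\tau\eta_t$. ∎

**Theorem 2.** *In the Markovian setting, Assumptions 1–3 imply $V_T\le(1+\sqrt{\beta_0})^2\varepsilon_T^2$ for all $T\ge0$. In particular, parts (i) and (ii) of Theorem 1 hold with their right sides multiplied by $1.01$.*

*Proof.* Let $\mathbf f_t=\mathbf e_t+H_t$ and $\chi=1+\sqrt{\beta_0}/2$. We show by induction that the hypotheses of Lemma 2 hold and that $\|\mathbf f_t\|\le\chi\delta\varepsilon_t$. At $t=0$ this follows from $V_0\le\varepsilon_0^2$, Lemma 3 and (6).

Assume the claim at time $t$. By (4)–(6), (8) and Lemma 3,
$$\max\{\|\mathbf e_t\|,\|\mathbf e_{t+1}\|\}\le\|\mathbf f_t\|+(1+\tau)\eta_t\le(1+\sqrt{\beta_0})\delta\varepsilon_t\le2\delta\varepsilon_{t+1}.\tag{13}$$
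Lemma 2 gives (7) at time $t+1$, so all its hypotheses hold again. In particular, $\|H_{t+1}\|\le\tau\eta_{t+1}\le\tau\eta_t$.

Now $\mathbf f_{t+1}=(1-\beta_t)\mathbf f_t+\tilde\zeta_t$, where $\tilde\zeta_t:=\zeta_t+H_{t+1}-(1-\beta_t)H_t$. By Lemma 3, (3) and (6),
$$\|\tilde\zeta_t\|\le(1+2\tau)\eta_t\le\tfrac12\delta\sqrt{\beta_t}\,\varepsilon_t,\qquad\|\mathbb E_t\tilde\zeta_t\|\le(\beta_t+3L\alpha_t)\tau\eta_t\le\tfrac14\delta\beta_t\varepsilon_t.\tag{14}$$
Since $\mathbf f_t$ is $\mathcal F_t$-measurable, expanding the square in each row gives
$$
\begin{aligned}
\|\mathbf f_{t+1}\|^2&\le(1-\beta_t)^2\|\mathbf f_t\|^2+2\|\mathbf f_t\|\,\|\mathbb E_t\tilde\zeta_t\|+\|\tilde\zeta_t\|^2\\
&\le\big[(1-\beta_t)^2+\tfrac34\beta_t\big]\chi^2\delta^2\varepsilon_t^2\le\chi^2\delta^2\varepsilon_{t+1}^2,
\end{aligned}
$$
where the last step uses $\beta_t\le1/4$ and (5). This completes the induction.

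The theorem follows from (7), (13) and $\sqrt{\beta_0}\le\delta/16\le1/320$. ∎

The rate constants in [1] are $\min\{\lambda/4,\hat c\}$ and $\min\{\lambda/4,\hat c/2\}$, and $c$ is at least as large as both. If a decaying schedule starts above $\bar\alpha$, our theorems apply from the first time that $\alpha_t\le\bar\alpha$. Thus every decaying schedule admitted in [1] has rate $\mathcal O(T^{-c_1})$.

## IV. Comparison with the original bounds

The rates are now proved, and this section concerns only constants. The bounds in [1] are stated for a weighted sum
$$U_t=\mathbb E\Big[w_1|\mathbf e_t|^2+w_2|Y_t-M^\infty Y_t|_{\hat M}^2+|\Theta_t-\bar\Theta_t|_{\hat W}^2+|\bar\theta_t-\theta^*|^2\Big].$$
Here $w_1,w_2>0$, the norms $|\cdot|_{\hat W}$ and $|\cdot|_{\hat M}$ are fixed, and $M-M^\infty$ is a strict contraction in the latter. All agents start from the same $\theta_0$.

Below, $\mathcal O(\cdot)$ hides constants independent of $t$, the sequence $(\alpha_t)$ and the initial values. Equivalence of norms gives $U_t=\mathcal O(V_t)$ and $V_0=\mathcal O(U_0)$. So Theorems 1 and 2 hold for $U_t$ up to a constant factor.

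The lower bounds on $\hat c$ in [1] imply $w_1\hat c\ge12\kappa^2/(n\lambda)$. In that range, the factor in front of $U_0$ can be taken to be one, as it is in [1].

**Corollary 1.** *Let Assumptions 1–3 hold, with a common $\theta_0$ and $w_1\hat c\ge12\kappa^2/(n\lambda)$. There is a constant $C$ such that, if $\alpha_0\le1/C$, then for all $T\ge0$,*
$$
\begin{aligned}
U_T&\le\max\{\Lambda_TU_0,\ C\sigma^2\alpha_T\}&&\text{(i.i.d.)},\\
U_T&\le\Lambda_TU_0+C(\sigma^2+U_0)\alpha_T&&\text{(Markovian)}.
\end{aligned}
$$

*Proof.* Put $m_t=\sigma^2+\Lambda_tU_0$, so that $\varepsilon_t^2=\mathcal O(m_t)$ and $\eta_t^2=\mathcal O(\alpha_t^2m_t)$. In the i.i.d. setting, the following hold up to errors $\mathcal O(\alpha_t^2m_t)$.

- The consensus term vanishes, by (7).
- The tracking term contracts by a fixed factor, by (1) and (8).
- The estimation term contracts by $1-2\beta_t$, by (4) and (8).
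- The gap term contracts by $1-\frac32\lambda\alpha_t$ and gains at most $\frac{2\alpha_t}{\lambda}\mathbb E|R^\top u/n|^2$, by (11) and Young's inequality.

By (9), up to the same error, this gain is at most $\frac{4\kappa^2\alpha_t}{n\lambda}\mathbb E|\mathbf e_t|^2\le\frac13\beta_tw_1\mathbb E|\mathbf e_t|^2$ plus $\mathcal O(\alpha_t)$ times the tracking term. Adding the four bounds gives, for small $\alpha_0$,
$$U_{t+1}\le(1-\tfrac32c\alpha_t)U_t+\mathcal O(\alpha_t^2m_t).$$
Let $b_t=\max\{\Lambda_tU_0,C\sigma^2\alpha_t\}$, so that $\alpha_tm_t\le2b_t/C$. For large $C$, $U_t\le b_t$ then implies $U_{t+1}\le(1-c\alpha_t)b_t\le b_{t+1}$.

In the Markovian setting, define $U_t'$ with $\mathbf f_t$ in place of $\mathbf e_t$. Lemma 3 gives $|U_t'-U_t|=\mathcal O(\alpha_tm_t)$, and by (14) $U_t'$ obeys the same recursion. Repeat the induction with $\max\{U_0,U_0'\}$ in place of $U_0$ in $b_t$, and use $\Lambda_T\alpha_0\le\alpha_T$. ∎

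Our step-size thresholds and additive constants differ from the numbers printed in [1], and we do not claim that they are sharper. The derivation of those numbers takes the spectral norm of $v\mathbf 1^\top/n$ to be one, which holds only for $v=\mathbf 1$. In the Markovian setting a change is unavoidable: the additive constant $c_1''$ of [1, Theorem 2(ii)] does not involve the mixing rate, and the next example shows that it must.

**Example 1.** Take $n=2$, $W=M=\frac12\mathbf 1\mathbf 1^\top$, $\gamma=\frac12$ and $\phi\equiv1$. The state $s\in\{0,1\}$ starts uniformly and flips with probability $p\in(0,1)$ at each step. Both rewards equal $s$, so $\theta^*=1$. Start all variables at zero and use constant $\alpha,\beta\in(0,1)$.

The two agents coincide and $y_t=q_t$. With $z_t=q_t+\theta_t/2$, (1) becomes
$$z_{t+1}=(1-\beta)z_t+\beta s_t,\qquad\theta_{t+1}=\Pi\big[(1-\alpha/2)\theta_t+\alpha z_t\big],$$
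where $\Pi$ projects onto a ball centered at zero. Thus $z_t\in[0,1]$ and $\theta_t\in[0,2]$.

There is an $m$, depending only on $\alpha$ and $\beta$, such that $s_{T-m}=\dots=s_{T-1}=0$ forces $\theta_T\le\frac12$. This event has probability $\frac12(1-p)^{m-1}$, which is at least $\frac14$ for small $p$. Then $\mathbb E|\theta_T-\theta^*|^2\ge\frac1{16}$ for every $T\ge m$.

Neither $c_1''$ nor the admissible step-sizes in [1] depend on $p$. The limiting bound $c_1''\alpha$ therefore fails when $\alpha<1/(16c_1'')$ and $p$ is small.

## V. Conclusion

The convergence rates of PP-DTD follow from one induction on its four errors. The network and the projection are handled in Lemma 2, and independence or mixing is needed only for the estimation error. The proof also shows that the rates require neither a projection nor a lower bound on $\beta_t/\alpha_t$. We have not optimized the dependence of the constants on the network or on the mixing rate.
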